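# Extended Well-Posedness of Quasiconvex Vector Optimization Problems Without Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Crespi, Papalia and Rocca proved that a continuous $C$-quasiconvex problem in $\mathbb R^m$ is well-posed in the extended sense when its weakly efficient set is nonempty and bounded and all level sets of the problem and of its perturbations are bounded. They asked whether these assumptions can be simplified. We remove both boundedness assumptions on level sets, weaken continuity to lower semicontinuity, and replace quasiconvexity by connectedness of level sets. We also obtain a converse. For $m\ge2$, a solvable lower semicontinuous $C$-quasiconvex problem on a closed convex set is well-posed under all quasiconvex perturbations of objective and feasible region if and only if its weakly efficient set is bounded or equals $\mathbb R^m$. Both results hold in infinite-dimensional normed spaces once Tykhonov well-posedness is added to boundedness.

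**Keywords** Vector optimization · Well-posedness · Stability · Quasiconvexity

## 1 Introduction

Well-posedness of a minimization problem may refer to the behaviour of its minimizing sequences, following Tykhonov, or to the dependence of its solutions on the data, following Hadamard (see Refs. [1, 2]). Zolezzi's extended well-posedness (Ref. [3]) joins the two: approximate solutions of nearby problems must approach the solutions of the given one. Huang carried this notion over to vector problems in Refs. [4, 5].

Crespi, Papalia and Rocca (Ref. [6]) let the feasible region vary as well. Their main result (Theorems 4.1 and 4.2 there) gives extended well-posedness of finite-dimensional continuous $C$-quasiconvex problems under three hypotheses:

- (H1) the weakly efficient set is nonempty and bounded;
- (H2) all level sets of the given problem are bounded;
- (H3) from some index on, all level sets of the perturbed problems are bounded.

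They show that (H1) suffices for $C$-convex data, and that (H3) can be dropped when the feasible region is fixed and the objectives converge uniformly on the whole space. They leave open whether the hypotheses can be simplified in the general quasiconvex case.

The convex case was developed further in Ref. [7]. Lalitha and Chatterjee (Ref. [8]) obtained Levitin–Polyak well-posedness of quasiconvex problems under a level-boundedness condition, and Refs. [9, 10] treat generalized convex set optimization. Estimates of approximate solutions of well-posed vector problems appear in Ref. [11]. More recently, Nghi, Kien and Tuyen (Ref. [12]) proved upper semicontinuity of the weak Pareto set for nonconvex and for robustly quasiconvex objectives. Their perturbations are linear, and they impose an asymptotic condition on every component of the objective. For scalar convex problems in normed spaces, the passage from Tykhonov well-posedness to stability is studied in Ref. [13], and quantitative estimates for scalar minimizers are given in Ref. [14].

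In this paper we answer the question of Ref. [6] and determine the exact range of its conclusion. Theorem 4.1 shows that (H1) alone suffices in $\mathbb R^m$. It requires only a closed feasible region, a lower semicontinuous objective, and connected level sets for the given and the perturbed problems. For quasiconvex problems of this kind, Theorem 4.2 describes all sequences that are asymptotically minimizing for some quasiconvex perturbation, with no boundedness assumption. Theorem 4.3 characterizes, in any normed space, the solvable quasiconvex problems of this kind that are well-posed under all such perturbations. The main tool is a sharp stability estimate, proved in Sect. 3, which uses neither compactness nor continuity and compares two problems only near the solution set.

## 2 Preliminaries

Let $E\ne\{0\}$ and $Y$ be real normed spaces and let $B$ be the closed unit ball of $E$. On $\mathbb R^m$ we use the Euclidean norm. Let $C\subsetneq Y$ be a closed convex cone with nonempty interior, and fix $e\in\operatorname{int}C$. We write $y\preceq y'$ if $y'-y\in C$, and $y\prec y'$ if $y'-y\in\operatorname{int}C$. Thus $y\prec y'$ if and only if $y+\eta e\preceq y'$ for some $\eta>0$.

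For a nonempty set $X\subseteq E$ and $f:X\to Y$, consider
$$\mathrm{VP}(f,X)\qquad C\text{-}\min f(x),\quad x\in X.$$
For $y\in Y$ and $\varepsilon\ge0$, put
$$\mathrm{Lev}(f,y,X)=\{x\in X: f(x)\preceq y\},$$
$$\mathrm{WEff}_\varepsilon(f,X)=\{x\in X:(f(X)-f(x))\cap(-\operatorname{int}C-\varepsilon e)=\emptyset\}.$$
The weakly efficient set is $\mathrm{WEff}(f,X)=\mathrm{WEff}_0(f,X)$. For the unperturbed problem we denote it by $W$.

**Definition 2.1** Problem $\mathrm{VP}(f,X)$ is called:

(i) *quasiconvex* if all its level sets are convex;

(ii) *level-connected* if all its nonempty level sets are connected;

(iii) *closed* if $X$ is closed and $f$ is $C$-lower semicontinuous, that is, for all $x\in X$ and $\varepsilon>0$ one has $f(x)\preceq f(x')+\varepsilon e$ for all $x'\in X$ near $x$.

Condition (i) implies (ii). It also implies that $X=\bigcup_n\mathrm{Lev}(f,ne,X)$ is convex, and it is the $C$-quasiconvexity used in Ref. [6], restricted to $X$.

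We use the scalarizing function $\varphi(y)=\min\{t\in\mathbb R:y\preceq te\}$ (see Ref. [15]). It is finite, continuous, sublinear and nondecreasing for $\preceq$, and
$$\varphi(y)\le t\iff y\preceq te,\qquad \varphi(y)<t\iff y\prec te,\qquad \varphi(y+te)=\varphi(y)+t.$$
For $\emptyset\neq A\subseteq X$, $y\in Y$ and $x\in X$, set
$$v_f(y;A)=\inf_{z\in A}\varphi(f(z)-y),$$
$$\gamma_f(x;A)=-v_f(f(x);A)=\sup\{t: f(z)+te\preceq f(x)\text{ for some }z\in A\}.$$
The function $\gamma_f=\gamma_f(\cdot\,;X)$ takes values in $[0,+\infty]$ and is a merit function of a familiar type (see Ref. [16]). We have $\mathrm{WEff}_\varepsilon(f,X)=\{x\in X:\gamma_f(x)\le\varepsilon\}$. If the problem is closed, then $\gamma_f$ and $\varphi\circ f$ are lower semicontinuous, and $W$ is closed.

Subadditivity of $\varphi$ gives $v_f(y;A)\le v_f(y';A)+\varphi(y'-y)$. Hence $v_f(\cdot\,;A)$ is finite and continuous as soon as it is finite at one point. Taking $y'=f(x)$, we get
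$$v_f(y;A)\le\varphi(f(x)-y)-\gamma_f(x;A).\tag{1}$$

The next definition is a vector form of Attouch–Wets convergence (see Refs. [2, 14]).

**Definition 2.2** Let $\rho,\delta\ge0$ and $U\subseteq E$. Problem $\mathrm{VP}(g,Z)$ is *$(\rho,\delta)$-close* to $\mathrm{VP}(f,X)$ on $U$ when:

(a) for each $x\in Z\cap U$ there is $x'\in X$ with $\|x-x'\|\le\rho$ and $f(x')\preceq g(x)+\delta e$;

(b) for each $x\in X\cap U$ there is $x'\in Z$ with $\|x-x'\|\le\rho$ and $g(x')\preceq f(x)+\delta e$.

A sequence $\mathrm{VP}(f_n,X_n)$ is a *perturbation* of $\mathrm{VP}(f,X)$ if, for every bounded $U$ and every $\delta>0$, its terms are eventually $(\delta,\delta)$-close to $\mathrm{VP}(f,X)$ on $U$. A perturbation is called quasiconvex, level-connected or closed when all its terms are.

For a perturbation and a bounded $U$, a diagonal argument gives $\delta_n\to0^+$ such that the $n$th problem is $(\delta_n,\delta_n)$-close to $\mathrm{VP}(f,X)$ on $U$ for all large $n$. In finite dimensions, the notion reduces to a vector $\Gamma$-convergence (compare Ref. [17]).

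**Proposition 2.1** *Let $\dim E<\infty$ and let $\mathrm{VP}(f,X)$ be closed. Then $\mathrm{VP}(f_n,X_n)$ is a perturbation if and only if:*

*(Γ1) if $x^n\in X_n$ and $x^n\to x$ along a subsequence, then $x\in X$ and, for each $\varepsilon>0$, $f(x)\preceq f_n(x^n)+\varepsilon e$ eventually along it;*

*(Γ2) each $z\in X$ is the limit of points $z^n\in X_n$ such that, for each $\varepsilon>0$, $f_n(z^n)\preceq f(z)+\varepsilon e$ eventually.*

*In particular, this holds if $f_n\to f$ continuously and $X_n\to X$ in the Kuratowski sense, as in Ref. [6].*

*Proof* For a perturbation, (Γ2) follows from (b). In the situation of (Γ1), condition (a) gives $\hat x^n\in X$ with $\hat x^n\to x$ and $f(\hat x^n)\preceq f_n(x^n)+\delta_ne$, where $\delta_n\to0$. Closedness of the problem yields (Γ1).

Conversely, fix a bounded $U$ and $\rho=\delta>0$. Suppose (a) fails at points $x^n\in X_n\cap U$ for infinitely many $n$. Along a subsequence $x^n\to x$, and by (Γ1) the choice $x'=x$ eventually works, a contradiction. Suppose (b) fails at points $x^n\in X\cap U$ for infinitely many $n$. Along a subsequence $x^n\to z\in X$. With $z^n$ as in (Γ2), eventually $\|z^n-x^n\|\le\delta$ and $f_n(z^n)\preceq f(z)+\frac\delta2e\preceq f(x^n)+\delta e$, again a contradiction. □

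## 3 Stability of Problems with Connected Level Sets

We first show that a margin of domination propagates through level sets.

**Lemma 3.1** *Consider a problem $\mathrm{VP}(g,Z)$, a nonempty set $A\subseteq Z$, a point $u\in Z$ and a number $\eta>0$. Assume that every level set which contains $u$ and meets $A$ contains a point $x$ with $\gamma_g(x;A)\ge\eta$. Then $\gamma_g(u;A)\ge\eta$.*

*Proof* Put $\mu=v_g(g(u);A)=-\gamma_g(u;A)$. We may suppose that $\mu$ is finite. For $z\in A$, let $t=\max\{\varphi(g(z)-g(u)),0\}$. The set $\mathrm{Lev}(g,g(u)+te,Z)$ contains $z$ and $u$, hence a point $x$ with $\gamma_g(x;A)\ge\eta$. By (1), $\mu\le t-\eta$. Taking the infimum over $z\in A$ gives
$$\mu\le\max\{\mu,0\}-\eta.$$
This excludes $\mu\ge0$, and therefore $\mu\le-\eta$. □

The case $A=\{z\}$ gives the following monotonicity along rays, which is well known for scalar functions.

**Lemma 3.2** *Let $\mathrm{VP}(g,Z)$ be quasiconvex, let $z,u\in Z$, $x\in[z,u]$ and $\eta>0$. If $g(z)+\eta e\preceq g(x)$, then $g(z)+\eta e\preceq g(u)$.*

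When $W\ne\emptyset$ and $r>0$, define, with $\inf\emptyset=+\infty$,
$$A_r=\{x\in X:d(x,W)<r\},\qquad \omega(r)=\inf\{\gamma_f(x):x\in X,\ d(x,W)=r\}.$$

The next lemma takes the place of (H2). It shows that dominating points can always be found near $W$. Connectedness of a space of scalarization parameters is a classical tool (see Refs. [18–20]). It is usually combined with semicontinuity of a solution map, which is where boundedness enters. We apply it instead to the difference of two value functions.

**Lemma 3.3** *Let $\mathrm{VP}(f,X)$ be level-connected, with $W\ne\emptyset$, and let $\omega(r)>0$. Then:*

*(i) $v_f(y;A_r)=v_f(y;X)\in\mathbb R$ for every $y\in Y$;*

*(ii) $\gamma_f(u;A_r)\ge\omega(r)$ for every $u\in X\setminus A_r$.*

*Proof* Fix a real number $\eta$ with $0<\eta\le\omega(r)$, and a point $w\in W$.

(i) Both functions vanish at $y=f(w)$. Hence they are finite and continuous, and so is
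$$D(y)=v_f(y;A_r)-v_f(y;X)\ge0.$$
Suppose $0<D(y)<\eta$ for some $y$, and choose $t$ with $v_f(y;A_r)<t<v_f(y;X)+\eta$. The set $\mathrm{Lev}(f,y+te,X)$ meets $A_r$. Since $D(y)>0$, it also contains a point $u$ with $\varphi(f(u)-y)<v_f(y;A_r)$, and this point lies outside $A_r$. Being connected, the set contains a point $x$ with $d(x,W)=r$. By (1),
$$v_f(y;X)\le t-\gamma_f(x)\le t-\eta<v_f(y;X),$$
which is impossible. So $D$ takes no value in $(0,\eta)$. As $Y$ is connected and $D(f(w))=0$, we get $D\equiv0$.

(ii) By (i), $\gamma_f(x;A_r)=\gamma_f(x)\ge\eta$ for all $x\in X$ with $d(x,W)=r$. Every level set which contains $u$ and meets $A_r$ contains such a point. Apply Lemma 3.1 and let $\eta$ increase to $\omega(r)$. □

**Remark 3.1** For a level-connected problem with $W\neq\emptyset$, Lemma 3.3(ii) shows that the condition
$$\omega(r)>0\quad\text{for every }r>0\tag{T}$$
is equivalent to Tykhonov well-posedness in the following form: $\gamma_f(x^n)\to0$ implies $d(x^n,W)\to0$. Condition (T) is automatic if $\dim E<\infty$, the problem is closed and $W$ is bounded. Indeed, $\gamma_f$ is then positive and lower semicontinuous on the compact set $\{x\in X:d(x,W)=r\}$.

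**Theorem 3.1** *Let $\mathrm{VP}(f,X)$ and $\mathrm{VP}(g,Z)$ be level-connected, with $W\neq\emptyset$. Let $r>0$ and $\rho,\delta,\varepsilon\ge0$ satisfy*
$$\varepsilon+2\delta<\omega(r).\tag{2}$$
*Assume that $\mathrm{VP}(g,Z)$ is $(\rho,\delta)$-close to $\mathrm{VP}(f,X)$ on $U=\{x\in E:d(x,W)\le r+\rho\}$. Then:*

*(i) $d(u,W)<r+\rho$ for every $u\in\mathrm{WEff}_\varepsilon(g,Z)$;*

*(ii) $v_g(y;Z)=v_g(y;Z\cap U)$ and $|v_g(y;Z)-v_f(y;X)|\le\delta$ for every $y\in Y$;*

*(iii) $W\subseteq\mathrm{WEff}_{2\delta}(g,Z)+\rho B$.*

*Proof* Let $A'=\{x\in Z:d(x,W)<r+\rho\}$. By Definition 2.2(b), to each $z\in A_r$ there corresponds $z'\in A'$ with
$$\|z-z'\|\le\rho,\qquad g(z')\preceq f(z)+\delta e.\tag{3}$$
In particular, $A'\ne\emptyset$. Fix $t$ with $\varepsilon+2\delta<t<\omega(r)$.

(i) Let $x\in Z$ with $d(x,W)=r+\rho$. By Definition 2.2(a), there is $x'\in X\setminus A_r$ with $f(x')\preceq g(x)+\delta e$. Lemma 3.3(ii) gives $z\in A_r$ with $f(z)+te\preceq f(x')$. With $z'$ as in (3), we obtain $g(z')+(t-2\delta)e\preceq g(x)$, so $\gamma_g(x;A')\ge t-2\delta$.

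Every level set of $g$ that meets both $A'$ and $Z\setminus A'$ contains such a point $x$. By Lemma 3.1,
$$\gamma_g(u)\ge\gamma_g(u;A')\ge t-2\delta>\varepsilon\qquad\text{for all }u\in Z\setminus A'.\tag{4}$$
This proves (i).

(ii) By (4), each $u\in Z\setminus A'$ satisfies $g(z)\preceq g(u)$ for some $z\in A'$. Hence $v_g(y;Z)=v_g(y;Z\cap U)=v_g(y;A')$. Definition 2.2(a) gives $v_f(y;X)\le v_g(y;A')+\delta$. By (3) and Lemma 3.3(i),
$$v_g(y;A')\le v_f(y;A_r)+\delta=v_f(y;X)+\delta.$$

(iii) For $z\in W$, take $z'$ as in (3). By (ii),
$$-\gamma_g(z')=v_g(g(z');Z)\ge v_g(f(z);Z)-\delta\ge v_f(f(z);X)-2\delta=-2\delta.\qquad\square$$

**Remark 3.2** Let $c,p,r>0$, and suppose $\gamma_f\ge c\,d(\cdot,W)^p$ on $\{x\in X:d(x,W)\le r\}$. If the other assumptions of Theorem 3.1 hold and $\varepsilon+2\delta<cr^p$, then applying the theorem with smaller radii gives
$$d(u,W)\le\rho+\big((\varepsilon+2\delta)/c\big)^{1/p}\qquad\text{for all }u\in\mathrm{WEff}_\varepsilon(g,Z).$$
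Equality can occur. Take $X=Z=Y=\mathbb R$, $C=\mathbb R_+$, $e=c=p=1$, $f(x)=|x|$, $g(x)=\max\{|x-\rho|-\delta,\delta\}$ and $u=\rho+\varepsilon+2\delta$.

**Remark 3.3** For $C=\mathbb R^l_+$ and $e=(1,\dots,1)$, the threshold in (2) is exact for *every* level-connected problem with $W\ne\emptyset$. Suppose $\varepsilon+2\delta>\omega(r)$, and pick $u\in X$ with $d(u,W)=r$ and $\gamma_f(u)\le\varepsilon+2\delta$. Put
$$\psi(s)=\max\{s-\delta,\min\{s+\delta,-\delta\}\},\qquad g_i(x)=f_i(u)+\psi(f_i(x)-f_i(u)),$$
where $i$ indexes the components. The function $\psi$ is continuous, nondecreasing and onto, and $|\psi(s)-s|\le\delta$. So every level set of $g$ is a level set of $f$, and $\mathrm{VP}(g,X)$ is $(0,\delta)$-close to $\mathrm{VP}(f,X)$ on $E$. Moreover, $g(z)+\varepsilon e\prec g(u)$ would imply $f(z)+(\varepsilon+2\delta)e\prec f(u)$. Hence $u\in\mathrm{WEff}_\varepsilon(g,X)$, and conclusion (i) fails with $\rho=0$.

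## 4 Extended Well-Posedness and Its Characterization

**Definition 4.1** A sequence $x^n$ is *asymptotically minimizing* for a perturbation $\mathrm{VP}(f_n,X_n)$ if $x^n\in\mathrm{WEff}_{\varepsilon_n}(f_n,X_n)$ for some $\varepsilon_n\to0^+$. A problem with $W\neq\emptyset$ has *property* (P) with respect to this perturbation if $d(x^n,W)\to0$ for every such sequence.

Ref. [6] requires this convergence only along a subsequence. Our results hold with either definition: the positive statements give convergence of the whole sequence, and the sequences used to disprove (P) stay away from $W$.

**Theorem 4.1** *Let $\mathrm{VP}(f,X)$ be level-connected, with $W$ nonempty and bounded. Assume that $\dim E<\infty$ and the problem is closed or, more generally, that* (T) *holds. Then, for every level-connected perturbation $\mathrm{VP}(f_n,X_n)$:*

*(i) property* (P) *holds;*

*(ii) $v_{f_n}(\cdot\,;X_n)\to v_f(\cdot\,;X)$ uniformly on $Y$, and $\mathrm{WEff}_{\varepsilon_n}(f_n,X_n)\to W$ in the Hausdorff distance for some $\varepsilon_n\to0^+$;*

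*(iii) if $\dim E<\infty$ and the perturbation is closed, then $\mathrm{WEff}(f_n,X_n)$ is eventually nonempty and compact.*

*Proof* By Remark 3.1, (T) holds in both cases. The set $V=\{x:d(x,W)\le2\}$ is bounded, so the $n$th problem is eventually $(\delta_n,\delta_n)$-close to $\mathrm{VP}(f,X)$ on $V$, for some $\delta_n\to0^+$. Let $0<r\le1$ and $\varepsilon_n\to0^+$. Eventually $\delta_n\le1$ and $\varepsilon_n+2\delta_n<\omega(r)$, so Theorem 3.1 applies with $\rho=\delta=\delta_n$.

Theorem 3.1(i) places $\mathrm{WEff}_{\varepsilon_n}(f_n,X_n)$ within distance $r+\delta_n$ of $W$. As $r$ is arbitrary, (i) follows. Taking $\varepsilon_n=2\delta_n$ and using also Theorem 3.1(ii) and (iii), we obtain (ii).

In case (iii), for large $n$ the function $\varphi\circ f_n$ attains its minimum on the nonempty compact set $X_n\cap V$. By Theorem 3.1(ii) with $y=0$, this is also its minimum on $X_n$. By (1), a minimizer is weakly efficient. Finally, $\mathrm{WEff}(f_n,X_n)$ is closed and contained in $V$. □

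Proposition 2.1 and compactness of $W$ give the parametric form of this result.

**Corollary 4.1** *Let $E=\mathbb R^m$ and let $\mathrm{VP}(f,X)$ be closed and level-connected, with $W$ nonempty and bounded. Let $\mathrm{VP}(I(\cdot,p),Z(p))$ be level-connected problems indexed by a metric space, and let $p^n\to p^*$. Assume that $Z(p^n)\to X$ in the Kuratowski sense, and that $I(x^n,p^n)\to f(x)$ whenever $x^n\in Z(p^n)$ and $x^n\to x$, also along subsequences. Then every asymptotically minimizing sequence for $\mathrm{VP}(I(\cdot,p^n),Z(p^n))$ has a subsequence converging to a point of $W$.*

In particular, (H2) and (H3) can be deleted from Theorems 4.1 and 4.2 of Ref. [6].

**Example 4.1** Let $X=\mathbb R^m$, $C=\mathbb R^2_+$, $a\in\mathbb R^m$ and $f(x)=(\arctan\|x-a\|,\arctan\|x+a\|)$. The problem is quasiconvex and $W=[-a,a]$, so Theorem 4.1 applies. The level set at $(\pi/2,\pi/2)$ is $\mathbb R^m$, so (H2) fails. Theorem 4.1 also applies to $f\circ H$ for every homeomorphism $H$ of $\mathbb R^m$, although this function need not be quasiconvex.

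**Example 4.2** Let $Y=\mathbb R$ and $C=\mathbb R_+$. For $f(x)=|x|$ and $f_n(x)=\min\{|x|,|x-n|\}$ on $\mathbb R$, the sequence $x^n=n$ violates (P). Thus connectedness of the perturbed level sets cannot be dropped. For $f(x)=\sum_k x_k^2/k$ on $\ell^2$, we have $W=\{0\}$ and $\omega\equiv0$. Thus (T) is not automatic in infinite dimensions.

We now turn to necessary conditions. They need only very special perturbations.

**Lemma 4.1** *Let $\mathrm{VP}(f,X)$ be quasiconvex. Let $K_n\subseteq X$ be nonempty convex sets such that every bounded subset of $X$ eventually lies in $K_n$. Let $T_nx=x+S_nx+a^n$, where $S_n$ is linear, $\|S_n\|<1$, $\|S_n\|\to0$ and $a^n\to0$. Then*
$$f_n=f\circ T_n,\qquad X_n=T_n^{-1}(K_n)\tag{5}$$
*defines a quasiconvex perturbation, and $\mathrm{WEff}(f_n,X_n)=T_n^{-1}(\mathrm{WEff}(f,K_n))$.*

*Proof* The maps $T_n$ are affine bijections, which gives quasiconvexity and the last formula. Both $T_n$ and $T_n^{-1}$ tend to the identity uniformly on bounded sets. In Definition 2.2, take $x'=T_nx$ in (a) and $x'=T_n^{-1}x$ in (b). □

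For $E=\mathbb R^m$, consider the cone
$$R=\{h\in\mathbb R^m:\ z+th\in X\ \text{ and }\ f(z+th)-f(z)\notin\operatorname{int}C\ \text{ for all }z\in X,\ t\ge0\}.$$
Cones of this type come from Flores-Bazán's work on existence of solutions (see Ref. [21]). We shall use Browder's fixed point theorem (Ref. [22], Theorem 1): if $L\subseteq\mathbb R^m$ is nonempty, compact and convex, $F:L\rightrightarrows L$ has nonempty convex values, and each set $\{p\in L:z\in F(p)\}$ is open in $L$, then $p\in F(p)$ for some $p\in L$.

**Lemma 4.2** *Let $E=\mathbb R^m$ and let $\mathrm{VP}(f,X)$ be closed and quasiconvex. Let $h\in R$, $t>0$, and let $L\subseteq X$ be nonempty, compact and convex. Then there is $p\in L$ with $p+th\in\mathrm{WEff}(f,L+[0,t]h)$.*

*Proof* Otherwise, for each $p\in L$ the set
$$F(p)=\{z\in L: f(z+sh)\prec f(p+th)\text{ for some }s\in[0,t]\}$$
is nonempty. Each set $\{x\in X:f(x)\prec y\}$ is convex, being the increasing union of the sets $\mathrm{Lev}(f,y-e/k,X)$. So $F(p)$ is the projection of a convex subset of $L\times[0,t]$, and is convex. The sets $\{p\in L:z\in F(p)\}$ are open in $L$ by $C$-lower semicontinuity. A fixed point $p$ satisfies $f(p+sh)\prec f(p+th)$ for some $s\in[0,t]$, contrary to $h\in R$. □

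In the next theorem, $W$ may be empty or unbounded.

**Theorem 4.2** *Let $E=\mathbb R^m$ and let $\mathrm{VP}(f,X)$ be closed and quasiconvex. A sequence $x^n$ in $\mathbb R^m$ is asymptotically minimizing for some quasiconvex perturbation if and only if:*

*(a) every cluster point of $x^n$ belongs to $W$;*

*(b) if $\|x^n\|\to\infty$ and $x^n/\|x^n\|\to h$ along a subsequence, then $h\in R$.*

*In this case the perturbation can be chosen of the form* (5), *with $K_n$ closed and $x^n\in\mathrm{WEff}(f_n,X_n)$ for all $n$.*

*Proof* *Necessity.* We have $\gamma_{f_n}(x^n)\to0$, and we argue along the subsequence in question.

Let $x^n\to x$. By (Γ1), $x\in X$. If $x\notin W$, then $f(z)+3\eta e\preceq f(x)$ for some $z\in X$ and $\eta>0$. Take $z^n$ as in (Γ2). By (Γ1) and (Γ2), eventually $f_n(z^n)+\eta e\preceq f_n(x^n)$. Thus $\gamma_{f_n}(x^n)\ge\eta$, a contradiction. This proves (a).

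In the situation of (b), fix $z\in X$ and $t>0$, and take $z^n$ as in (Γ2). The points
$$q^n=z^n+\frac t{\|x^n\|}(x^n-z^n)\tag{6}$$
eventually lie in $[z^n,x^n]\subseteq X_n$, and they converge to $z+th$. Hence $z+th\in X$. If $f(z)\prec f(z+th)$, then as above $f_n(z^n)+\eta e\preceq f_n(q^n)$ eventually, for some $\eta>0$. Lemma 3.2 gives $\gamma_{f_n}(x^n)\ge\eta$, again a contradiction. So $h\in R$.

*Sufficiency.* Put $t_n=\|x^n\|$ and
$$c_n=\min\{d(x^n,W),\ t_n^{-1}+d(x^n/t_n,R)\},$$
where the first entry is $+\infty$ if $W=\emptyset$ and the second is $+\infty$ if $t_n=0$. By (a) and (b), every subsequence of $c_n$ has a further subsequence tending to $0$. So $c_n\to0$. Let $\sigma_n=c_n+1/n$. For each large $n$, one of two cases occurs.

1. There is $w^n\in W$ with $\|w^n-x^n\|<\sigma_n$. Put $K_n=X$ and $T_nx=x+w^n-x^n$.

2. Otherwise $t_n>1/\sigma_n$, and there is $h^n\in R$ with $\|x^n-t_nh^n\|<\sigma_nt_n$. Put
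$$L_n=X\cap\sqrt{t_n}\,B,\qquad K_n=L_n+[0,t_n]h^n\subseteq X.$$
For large $n$ we have $L_n\neq\emptyset$, and Lemma 4.2 gives $u^n\in\mathrm{WEff}(f,K_n)$ with $\|u^n-t_nh^n\|\le\sqrt{t_n}$. Define
$$S_nx=t_n^{-2}\langle x,x^n\rangle(u^n-x^n),\qquad T_nx=x+S_nx.$$
Then $T_nx^n=u^n$ and $\|S_n\|\le\sqrt{\sigma_n}+\sigma_n$, which is less than $1$ for large $n$.

For the finitely many remaining indices, let $K_n$ be a singleton in $X$ and let $T_n$ be the translation sending $x^n$ to its element.

In all cases $T_nx^n\in\mathrm{WEff}(f,K_n)$, and eventually $K_n\supseteq X\cap\sigma_n^{-1/2}B$. Lemma 4.1 completes the proof. □

We can now characterize extended well-posedness in an arbitrary normed space $E$.

**Theorem 4.3** *Let $\mathrm{VP}(f,X)$ be closed and quasiconvex, with $W\ne\emptyset$. The following are equivalent:*

*(i)* (P) *holds for every level-connected perturbation;*

*(ii)* (P) *holds for every quasiconvex perturbation;*

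*(iii)* (P) *holds for every perturbation* (5) *with $K_n=X$ and $T_n$ linear;*

*(iv) $W$ is bounded and* (T) *holds, or $W=E$, or $\dim E=1$.*

*If $\dim E<\infty$, condition* (T) *can be omitted from (iv).*

*Proof* The implications (i)⇒(ii)⇒(iii) are clear, and the last sentence follows from Remark 3.1.

(iii)⇒(iv). If $\omega(r)=0$, there are $x^n\in X$ with $d(x^n,W)=r$ and $\gamma_f(x^n)\to0$, so (P) fails for the constant perturbation. Hence (T) holds. It remains to exclude the case in which $W$ is unbounded, $W\ne E$ and $\dim E\ge2$.

We claim that $d(\cdot,W)$ is then unbounded. If $X\neq E$, choose $z\in X$ and a ball $Q$ of positive radius disjoint from $X$. By convexity, the balls $z+t(Q-z)$, $t\ge1$, are disjoint from $X$. If $X=E$, choose $x,z$ with $f(z)\prec f(x)$. By lower semicontinuity, $f(z)\prec f(x')$ for all $x'$ in a ball $Q$ around $x$. By Lemma 3.2, the balls $z+t(Q-z)$, $t\ge1$, are disjoint from $W$. In both cases the radii tend to infinity, which proves the claim.

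It follows that $\{x:\|x\|>4n\}$ contains both points of $W$ and points at distance greater than $1$ from $W$. This set is connected, since $\dim E\ge2$. So it contains a point $x^n$ with $d(x^n,W)=1$. Choose $w^n\in W$ with $\|w^n-x^n\|\le2$ and, by the Hahn–Banach theorem, $\ell_n\in E^*$ with $\ell_n(x^n)=1$ and $\|\ell_n\|=1/\|x^n\|$. Put
$$S_nx=\ell_n(x)(w^n-x^n),\qquad T_nx=x+S_nx.$$
Then $\|S_n\|\le1/(2n)$ and $T_nx^n=w^n$. By Lemma 4.1, $x^n$ is weakly efficient for the $n$th problem of the corresponding perturbation. This contradicts (iii).

(iv)⇒(i). The first alternative is covered by Theorem 4.1, and the second is trivial. Let $E=\mathbb R$, where level-connected problems are quasiconvex. Suppose that an asymptotically minimizing sequence stays at distance at least $r>0$ from $W$ along a subsequence. By Theorem 4.2 and symmetry, we may assume that $x^n\to+\infty$ along it and that $1\in R$.

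Fix $w\in W$ and let $x>w$. Then $x\in X$. If $f(z)\prec f(x)$ for some $z\in X$, then $z>x$, because $1\in R$. So $x$ lies between $z$ and $w$, and Lemma 3.2 gives $f(z)\prec f(w)$, which is impossible. Hence $[w,+\infty)\subseteq W$, contradicting $d(x^n,W)\ge r$. □

**Remark 4.1** Let $f:\mathbb R^m\to\mathbb R^l$ be continuous and $C$-quasiconvex, and let $X$ be closed and convex. Then the perturbations in (iii) have the same properties and converge in the sense of Ref. [6]. They are $C$-convex if $f$ is. Thus Theorem 4.3 is also a characterization within the framework of that paper, for both the quasiconvex and the convex class. In particular, for $m\ge2$ the failure of (P) seen in Example 4.1 of Ref. [6] occurs, for a suitable perturbation, whenever $W$ is unbounded and different from $\mathbb R^m$.

Theorem 4.2 also allows us to perturb the ordering cone and to admit infeasible points, as in the Levitin–Polyak approach.

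**Proposition 4.1** *Let $f:\mathbb R^m\to\mathbb R^l$ be continuous, and let $\mathrm{VP}(f,X)$ be closed and quasiconvex with $W$ nonempty and bounded. Assume that:*

*(i) $C_n\subsetneq\mathbb R^l$ are closed convex cones, and $d(y,C_n)\to0$ for every $y\in C$;*

*(ii) $f_n:\mathbb R^m\to\mathbb R^l$ is $C_n$-quasiconvex, and $f_n\to f$ continuously;*

*(iii) the sets $X_n$ are convex and converge to $X$ in the Kuratowski sense.*

*If $d(x^n,X_n)\to0$ and, for some $\varepsilon_n\to0^+$,*
$$(f_n(X_n)-f_n(x^n))\cap(-\operatorname{int}C_n-\varepsilon_ne)=\emptyset,\tag{7}$$
*then $d(x^n,W)\to0$.*

*Proof* If $y^n\to y\in\operatorname{int}C$, then eventually $y^n\in\operatorname{int}C_n$. To see this, take a simplex in $C$ with $y$ in its interior, and approximate its vertices by points of $C_n$. In particular, eventually $e\in\operatorname{int}C_n$, so Lemma 3.2 applies to the order given by $C_n$.

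By Theorems 4.2 and 4.1, it is enough to check conditions (a) and (b) of Theorem 4.2. Fix $z\in X$ and $z^n\in X_n$ with $z^n\to z$.

If $x^n\to x$ along a subsequence, then $x\in X$. The relation $f(z)\prec f(x)$ would give $f_n(x^n)-f_n(z^n)-\varepsilon_ne\in\operatorname{int}C_n$ eventually, contrary to (7). This proves (a).

For (b), fix $t>0$ and define $q^n$ by (6). By convexity, eventually $d(q^n,X_n)\le d(x^n,X_n)$, so $z+th\in X$. If $f(z)\prec f(z+th)$, then for some $\eta>0$ we eventually have $f_n(q^n)-f_n(z^n)-\eta e\in C_n$. By Lemma 3.2, the same holds with $x^n$ in place of $q^n$. This contradicts (7) once $\varepsilon_n<\eta$. □

**Remark 4.2** Since $Y$ is arbitrary, Theorems 3.1 and 4.1–4.3 also apply to set optimization, through an embedding in the spirit of Refs. [9, 10]. For a nonempty $A\subseteq Y$ that is bounded below for $\preceq$, the function
$$\Psi_A(y)=\inf_{a\in A}\varphi(a-y)-\varphi(-y)$$
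belongs to $\ell^\infty(Y)$, which we order pointwise. We have $\inf_{a\in A}\varphi(a-y)\le s$ if and only if $y+se\in\operatorname{cl}(A+C)$. Hence $\Psi_A+t\le\Psi_{A'}$ if and only if $A'\subseteq\operatorname{cl}(A+C)+te$.

Let $F$ be a set-valued map on $X$ with such values. The weakly efficient points of $x\mapsto\Psi_{F(x)}$ are the $x$ for which no $z\in X$ and $t>0$ satisfy $F(x)\subseteq F(z)+te+C$. This vector problem is quasiconvex whenever all the sets $\{x\in X:y\in\operatorname{cl}(F(x)+C)\}$ are convex, since its level sets are intersections of such sets.
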